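# Nearly tight bounds for deterministic derivative-free front refinement in Lipschitz multiobjective optimization with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function evaluations a deterministic method needs to improve a given list of points into a stationary front of a box constrained problem with $n$ variables and $m$ Lipschitz objectives. A list is a $(\delta,\varepsilon)$-stationary front if, whatever reference point the decision maker later chooses, the best member of the list is $(\delta,\varepsilon)$-stationary, in the sense of Goldstein, for the corresponding Chebyshev scalarization. Let $n\ge3$ and $m\ge2$ be fixed, let the Lipschitz constant be known, and let $\delta,\varepsilon$ be small. We prove that, in the worst case over objectives and initial lists, the required number of evaluations has order
$$\delta^{-n}\,\varepsilon^{-(n+\min\{m,n\}-2)/2},$$
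up to a power of $\log(1/\varepsilon)$. Thus each additional objective costs a factor $\varepsilon^{-1/2}$, until $m=n$. The upper bound comes from a fixed sparse stencil, shared by all preferences, which rejects search directions without trying them. The lower bound comes from a family of diverging valleys that must be examined one by one.

**Keywords:** Multiobjective nonlinear programming, derivative-free optimization, nonsmooth optimization, worst-case complexity

**AMS subject classification:** 90C29, 90C56, 90C60

## 1 Introduction

In an a-posteriori method for multiobjective optimization, the solver works before the preferences of the decision maker are known. It improves a list of non-dominated points, and the decision maker then picks one of them. When the objectives come from a simulation, derivatives are usually unavailable and may not exist. It is then natural to ask what it costs to guarantee that the point eventually picked is approximately stationary for the preferences by which it was picked.

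We consider the problem
$$\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\qquad\text{s.t. } x\in\mathcal F=[-1,1]^n,\tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is 1-Lipschitz for the maximum norm. Other boxes, and other known Lipschitz constants, reduce to this case by scaling. The only access to $F$ is by evaluation at feasible points.

The list-based methods DMS [6] and DFMO [17], like MADS [1] for one objective, handle nonsmoothness through asymptotically dense sets of directions. This is expensive, since a set that approximates every direction within $\varepsilon$ has at least of the order of $\varepsilon^{-(n-1)}$ elements. For smooth objectives, Cocchi, Liuzzi, Papini and Sciandrone [4] avoid dense sets by means of implicit filtering, in which the values on a stencil provide a search direction. They leave open both the analysis of the list version of their method and the Lipschitz case. For the latter, they suggest that a stencil might be used to judge the members of a dense set of directions before any linesearch is spent on them.

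Complexity bounds for list-based methods are given in [5, 16] and, with derivatives, in [15]. They concern smooth objectives and Pareto stationarity of the listed points. The Lipschitz descent method of [9] uses subgradients. For a single Lipschitz objective, randomized derivative-free methods reach Goldstein stationarity [10] at polynomial cost [14]. Deterministic methods cannot. After the linear lower bound in [11], bounds exponential in $n$ were proved by Kornowski [13] and by Ding and Yuan [7], and a bound $\varepsilon^{-\Omega(n)}$ that covers boxes is given in [8]. We know of no earlier result that determines the cost of a whole front for Lipschitz objectives.

Our aim is to carry out the suggestion in [4] and to find out how much it can save. Let $\operatorname{Comp}(\delta,\varepsilon)$ be the worst-case number of evaluations that the best deterministic method needs to improve an arbitrary initial list into a $(\delta,\varepsilon)$-stationary front (Definitions 2 and 3), and put
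$$\nu=\frac{n+\min\{m,n\}-2}{2}.$$
For $n\ge3$, $m\ge2$, $\delta\le1/3$ and $\varepsilon\le(120n)^{-2}$, we prove
$$C_1\,\delta^{-n}\varepsilon^{-\nu}\ \le\ \operatorname{Comp}(\delta,\varepsilon)\ \le\ C_2\,\delta^{-n}\varepsilon^{-\nu}\log^{n+1}(1/\varepsilon),\tag{2}$$
where $C_1,C_2>0$ depend only on $n$ and $m$. For fixed $\delta$, and disregarding logarithms, our bounds have the following consequences.

- If $m<n$, a complete run that serves all preferences is asymptotically cheaper than a single poll along an $\varepsilon$-dense set of directions. The cost of such a poll is unavoidable exactly when $m\ge n$.
- An additional objective multiplies the number of distinguishable preferences by $\varepsilon^{-1}$, but multiplies the cost by at most $\varepsilon^{-1/2}$.
- The proofs also cover $m=1$. Finding a Goldstein stationary point no worse than a given one costs $\varepsilon^{-(n-1)/2}$ evaluations in total.

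We count evaluations only, and the lower bound in (2) uses an unfavourable initial list.

Section 2 introduces stationary fronts. The stencil is constructed in section 3 and the algorithm is defined in section 4. Sections 5 and 6 prove the upper and the lower bound. Section 7 gives some concluding remarks, and three auxiliary results are proved in the Appendix.

Throughout, $\|\cdot\|$ is the maximum norm, $e_1,\dots,e_n$ are the coordinate vectors, and $\mathbf 1$ is the vector of ones. We write $u\leqq v$ for the componentwise inequality. By $[z]$ we denote the integer vector obtained by truncating each component of $z$ toward zero, so that
$$\|[z]-z\|\le1,\qquad \big[\,[z]/2^j\,\big]=[z/2^j]\quad(j=0,1,\dots).$$
Constants in $O(\cdot)$ depend only on $n$ and $m$. We always assume $n\ge3$, $m\ge1$, $0<\delta\le1/3$ and $0<\varepsilon\le1/2$.

## 2 Preliminaries on nonsmooth multiobjective optimization

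A point $y$ dominates $x$ if $F(y)\leqq F(x)$ and $F(y)\ne F(x)$. Following Wierzbicki [21], we describe the preferences of the decision maker by a reference point $r\in\mathbb R^m$ and the 1-Lipschitz function
$$\varphi_r(x)=\max_{i=1,\dots,m}\,(f_i(x)-r_i).$$
Every Pareto optimal point $x$ minimizes $\varphi_{F(x)}$ over $\mathcal F$. Hence these functions reach the whole Pareto front, convex or not.

Let $\varphi^\circ(y;v)$ denote the Clarke directional derivative of a Lipschitz function $\varphi$. We use the following facts from [3, Chapter 2].

- $\varphi^\circ$ is upper semicontinuous, and positively homogeneous in $v$.
- $\varphi_r^\circ(y;v)\le\max_i f_i^\circ(y;v)$.
- If $\varphi^\circ(\cdot\,;v)\le-\varepsilon$ on the segment from $y$ to $y+tv$, where $t\ge0$, then $\varphi(y+tv)\le\varphi(y)-\varepsilon t$.

As is usual in direct search [12], nearby bounds are taken into account through the cone
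$$T_\delta(x)=\{v:\ v_j\le0\text{ if }x_j\ge1-\delta,\quad v_j\ge0\text{ if }x_j\le-1+\delta\}.$$
Truncation maps this cone into itself.

**Definition 1 ($(\delta,\varepsilon)$-stationarity)** A point $x\in\mathcal F$ is $(\delta,\varepsilon)$-stationary for $\varphi$ if
$$\theta_\delta(\varphi,x):=\inf_{v\in T_\delta(x),\ \|v\|\le1}\ \ \max_{y\in\mathcal F,\ \|y-x\|\le\delta}\ \varphi^\circ(y;v)\ \ge\ -\varepsilon .$$

Away from the bounds, the minimax theorem shows that this is Goldstein's condition: some convex combination of generalized gradients, taken within distance $\delta$ of $x$, has dual norm at most $\varepsilon$.

**Definition 2 (Stationary front)** A finite nonempty list $L\subset\mathcal F$ of mutually non-dominated points is a $(\delta,\varepsilon)$-stationary front if, for every $r\in\mathbb R^m$, every minimizer of $\varphi_r$ over $L$ is $(\delta,\varepsilon)$-stationary for $\varphi_r$.

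The next proposition, proved in the Appendix, relates this notion to the two usual goals of a-posteriori methods.

**Proposition 1**

(i) *Let $L_k$ be $(\delta_k,\varepsilon_k)$-stationary fronts with $\delta_k,\varepsilon_k\to0$, and let $x_k\in L_k$. Every limit point $\bar x$ of $\{x_k\}$ is Pareto–Clarke stationary, that is, $\max_if_i^\circ(\bar x;y-\bar x)\ge0$ for all $y\in\mathcal F$.*

(ii) *If the $f_i$ are convex and $L$ is a $(\delta,\varepsilon)$-stationary front, then for every $y\in\mathcal F$ there is $x\in L$ with $F(x)\leqq F(y)+(2\varepsilon+3\delta)\mathbf 1$.*

**Definition 3 (Front refinement)** A front refinement method receives $\delta$, $\varepsilon$ and a finite nonempty list $L_0\subset\mathcal F$ together with its objective values. It returns a $(\delta,\varepsilon)$-stationary front $L$, made of points that belong to $L_0$ or have been evaluated, such that
$$\text{for every }x\in L_0\text{ there is }y\in L\text{ with }F(y)\leqq F(x).\tag{3}$$
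We denote by $\operatorname{Comp}(\delta,\varepsilon)$ the least number of evaluations outside $L_0$ within which some deterministic method does this for all $L_0$ and all problems (1).

## 3 Candidate directions and the stencil

Let $q=2^J$ be the smallest power of two with $q\ge16/\varepsilon$. If $m<n$, set
$$N=\lceil q^{(n-m)/2}\rceil,\qquad K=\lceil\log_{3/2}N\rceil.$$
If $m\ge n$, set $N=K=1$. We use the three lengths
$$h=\frac1{\lceil14/\delta\rceil},\qquad\gamma=\frac hq,\qquad s=\frac\gamma K,$$
and note that $\delta/15\le h\le\delta/14$.

The points of $\mathcal C=h\mathbb Z^n\cap\mathcal F$ are called centres. The centre of $x\in\mathcal F$ is $c(x)=h[x/h]$. For $c\in\mathcal C$, put $T_c=T_{\delta/2}(c)$ and
$$B_c=\{y\in\mathcal F:\|y-c\|\le7h\},\qquad Y_c=\{y\in s\mathbb Z^n\cap\mathcal F:\|y-c\|\le2h\}.$$
Since $\|x-c(x)\|\le\delta/2$, we have $T_\delta(x)\subset T_{c(x)}$, and the $\delta$-ball around $x$ contains the $\delta/2$-ball around $c(x)$. Therefore
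$$\theta_\delta(\varphi,x)\ge\theta_{\delta/2}(\varphi,c(x)).\tag{4}$$
A vector of $T_c$ can only point toward bounds whose distance from $c$ exceeds $\delta/2\ge7h$. Therefore
$$y\in\mathcal F,\quad v\in T_c,\quad\|y+v-c\|\le7h\quad\Longrightarrow\quad y+v\in B_c.\tag{5}$$

**Definition 4 (Candidates and screens)** For $c\in\mathcal C$ and $e\in\{\pm e_1,\dots,\pm e_n\}$, the set of candidate directions and the screen are, respectively,
$$W(c,e)=\{w\in\mathbb Z^n\cap T_c:\ \|w\|=e^\top w=q\},$$
$$Z(c,e)=\{z\in s\mathbb Z^n\cap B_c:\ e^\top(z-c)=3h\}.$$

We have $|W(c,e)|\le(2q+1)^{n-1}$ and $|Z(c,e)|\le M:=(15qK)^{n-1}$.

Given $c$ and $e$, a *long step* from $y\in Y_c$ along $w\in W(c,e)$ leads to the point
$$z(y,w)=y+s\Big[\frac{t(y)}{qs}\,w\Big],\qquad\text{where } t(y)=3h-e^\top(y-c)\in[h,5h].\tag{6}$$
The number $t(y)/s$ is an integer, so (5) gives $z(y,w)\in Z(c,e)$.

A *short step* of level $j\in\{0,\dots,J\}$ leads from $y$ to $y+s\pi_j(w)$, where $\pi_j(w)=[w/2^j]$. Its length is at most $sq=h/K$. When $j$ is large, many candidates share the same short step.

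We shall evaluate $F$ on a small part of each screen, chosen so that it can be reached by a few short steps followed by a long one. This requires a notion from additive combinatorics.

**Definition 5 (Hilbert cube)** A Hilbert cube is a set of the form
$$\Big\{z+\sum_{l\in I}u_l:\ I\subset\{1,\dots,K\}\Big\},\qquad z,u_1,\dots,u_K\in\mathbb R^n.$$
The vectors $u_l$ may vanish, and different subsets $I$ may give the same point.

The following two facts are proved in the Appendix.

**Proposition 2** *Each screen $Z(c,e)$ has a subset $S(c,e)$ with*
$$|S(c,e)|\le1+(K+1)\frac MN\ln M$$
*that meets every Hilbert cube contained in $Z(c,e)$ and having at least $N$ points.*

**Proposition 3** *Let $N\ge2$ and let $A\subset\mathbb Z^n$ be finite with $|A|\ge2N$. There are $k\le K$ and $a_0,\dots,a_k\in A$ such that*
$$Q=\{a_0,a_1\}+\{a_0,a_2\}+\dots+\{a_0,a_k\}$$
*is a Hilbert cube with $N\le|Q|\le2N$.*

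**Definition 6 (Stencil)** Let $g=\lceil q/N\rceil$. The stencil $\mathcal S$ is the union of all the sets $S(c,e)$ and of the grid $G=(h/g)\mathbb Z^n\cap\mathcal F$.

The stencil contains the centres. It depends neither on $F$ nor on $L_0$.

## 4 A stencil algorithm for Lipschitz multiobjective optimization

In this section we assume $m<n$. The case $m\ge n$ is simpler and is treated in the proof of Theorem 1.

We first reduce the continuum of preferences to finitely many classes at each centre. Given $r\in\mathbb R^m$ and $c\in\mathcal C$, let
$$\mu=\min_i\,(r_i-f_i(c)),\qquad\rho_i=r_i-f_i(c)-\mu\ge0.$$

**Definition 7 (Preference class)** The class of $r$ at $c$ is the integer vector $p=p(r,c)$ with components $p_i=[\min\{\rho_i,14h\}/s]$.

Some component of $p$ is zero, so each centre has at most $m(15qK)^{m-1}$ classes. With a class we associate the 1-Lipschitz function
$$\hat\varphi_{c,p}(y)=\max_i\,(f_i(y)-f_i(c)-sp_i).$$

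On $B_c$ we have $|f_i(y)-f_i(c)|\le7h$. Since some $\rho_i$ is zero, replacing each $\rho_i$ by $\min\{\rho_i,14h\}$ does not change $\max_i(f_i(y)-f_i(c)-\rho_i)=\varphi_r(y)+\mu$ there. Hence $0\le\hat\varphi_{c,p}-\varphi_r-\mu\le s$ on $B_c$. It follows that, for $p=p(r,c)$ and all $y,y'\in B_c$,
$$\big|\,(\varphi_r(y')-\varphi_r(y))-(\hat\varphi_{c,p}(y')-\hat\varphi_{c,p}(y))\,\big|\le s.\tag{7}$$

For every centre, class and signed coordinate vector, the algorithm stores a set $V(c,p,e)$ of candidates that have not yet been rejected. It also stores the set $E$ of all points at which $F$ is known. Every newly evaluated point is added to $E$, and all choices are made by a fixed rule.

> **Algorithm 1** StencilFront
>
> **Data:** $L_0$, $\delta$, $\varepsilon$.
>
> 1. Evaluate $F$ on $\mathcal S$. Set $E=L_0\cup\mathcal S$, and $V(c,p,e)=W(c,e)$ for all $c,p,e$.
> 2. **While** there are $r\in\mathbb R^m$, a minimizer $x$ of $\varphi_r$ over $E$, and $e$ such that $V(c(x),p(r,c(x)),e)\ne\emptyset$, call screenStep$(x,r,e)$.
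> 3. **Return** the list $L$ of non-dominated points of $E$.

> **Algorithm 2** screenStep$(x,r,e)$
>
> Let $c=c(x)$, and let $V$ stand for $V(c,p(r,c),e)$. Evaluate $F$ at $y_0=s[x/s]$.
>
> **If** $|V|<2N$ *(try one candidate)*:
>
> 1. Choose $w\in V$ and evaluate $F$ at $z(y_0,w)$.
> 2. If $\varphi_r(z(y_0,w))\le\varphi_r(y_0)-12\gamma$, declare a **success**.
> 3. Otherwise delete $w$ from $V$ (**long-step failure**).
>
> **Else** *(judge many candidates at once)*:
>
> 1. Let $j\le J$ be the largest level with $|\pi_j(V)|\ge2N$. Apply Proposition 3 to $A=\pi_j(V)$ to obtain $k$ and $Q$.
> 2. Choose $b\in Q$ maximizing the size of $V_b=\{w\in V:\ z(y_0+sb,w)\in S(c,e)\}$.
> 3. Write $b=b_1+\dots+b_k$ with $b_l\in A$. Evaluate $F$ at $y_l=y_{l-1}+sb_l$ for $l=1,\dots,k$.
> 4. If $\varphi_r(y_l)>\varphi_r(y_{l-1})+3s$ for some $l$, take the first such $l$ and delete from $V$ all $w$ with $\pi_j(w)=b_l$ (**short-step failure**).
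> 5. Otherwise delete $V_b$ from $V$ (**stencil failure**).

**Remark 1** At a stencil failure, $y_k$ is almost as good as the best known point. A long step from $y_k$ along a good direction would produce a better point than any known one, so it cannot end on the stencil. All of $V_b$ can thus be rejected without further evaluations. The pairing of short and long steps is inspired by the baby-step giant-step method of Shanks [19].

**Remark 2** The test in Algorithm 1 requires no evaluations. For given $x$ and $p$, it is a finite Boolean combination of linear inequalities in $r$ with known coefficients.

**Remark 3** Rejected candidates are never restored, even when the best point changes. This is why the cost of screening is not multiplied by the number of descent steps.

## 5 Convergence and complexity analysis

We begin by checking that screenStep is well defined and that a stencil failure removes many candidates.

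**Lemma 1** *Let $m<n$. A call of screenStep evaluates at most $K+1$ points, all feasible. The points $y_l$, and all points of $y_0+sQ$, belong to $Y_c$. In the second branch, the chosen $b$ satisfies $|V_b|\ge|V|/(2N)$.*

**Proof.** Since $h/s$ is an integer, $y_0$ lies componentwise between $c$ and $x$. So $y_0$ is feasible and $\|y_0-c\|\le h$. A sum of at most $K$ short steps belongs to $T_c$ and has length at most $h$. By (5), it leads from $y_0$ to a point of $Y_c$. Long steps end on the screen, so the first two assertions hold.

All $a\in A$ satisfy $e^\top a=q/2^j$. Hence $t(y_0+sb)$ is the same for all $b\in Q$. By (6), for each $w\in V$ the set
$$\{z(y_0+sb,w):\ b\in Q\}\subset Z(c,e)$$
is a translate of $sQ$. It is a Hilbert cube with at least $N$ points, so it meets $S(c,e)$. Thus the sets $V_b$, $b\in Q$, cover $V$, and there are at most $2N$ of them. ∎

Next we show that a non-stationary centre has a candidate that passes all the tests of its class. This lemma holds for every $m$.

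**Lemma 2** *Suppose that $c\in\mathcal C$ is not $(\delta/2,\varepsilon)$-stationary for $\varphi_{\bar r}$. Then there are $e$ and $\bar w\in W(c,e)$ such that, for all $r$ with $p(r,c)=p(\bar r,c)$ and all $y\in Y_c$,*
$$\varphi_r(y+s\pi_j(\bar w))\le\varphi_r(y)+3s,\qquad j=0,\dots,J,\tag{8}$$
$$\varphi_r(z(y,\bar w))\le\varphi_r(y)-12\gamma.\tag{9}$$

**Proof.** By Definition 1 and homogeneity, there is $v\in T_c$ with $\|v\|=1$ and $\varphi_{\bar r}^\circ(\cdot\,;v)<-\varepsilon$ on $B_c$. By (5),
$$\varphi_{\bar r}(y+tv)\le\varphi_{\bar r}(y)-\varepsilon t\qquad\text{for }y\in Y_c,\ 0\le t\le5h.\tag{10}$$
Choose $e$ with $e^\top v=1$ and put $\bar w=[qv]\in W(c,e)$. By (7), the increments of $\varphi_r$ and of $\varphi_{\bar r}$ between two points of $B_c$ differ by at most $2s$.

Since $\pi_j(\bar w)=[qv/2^j]$, the point $y+s\pi_j(\bar w)\in B_c$ is within $s$ of $y+tv$, where $t=sq/2^j\le h$. So (10) and the Lipschitz condition give (8).

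For $t=t(y)$, the point $z(y,\bar w)$ is within $s+t/q$ of $y+tv$. Using $\varepsilon\ge16/q$, $t\ge h$ and $s\le\gamma$, we obtain
$$\varphi_r(z(y,\bar w))-\varphi_r(y)\le-\varepsilon t+\frac tq+3s\le-15\gamma+3\gamma,$$
which is (9). ∎

**Lemma 3** *Let $m<n$. Under the assumptions of Lemma 2, the candidate $\bar w$ is never deleted from $V(c,p(\bar r,c),e)$.*

**Proof.** Consider a call screenStep$(x,r,e)$ acting on this set, so that $c(x)=c$ and $p(r,c)=p(\bar r,c)$. By (9), a long-step failure cannot delete $\bar w$. By (8), neither can a short-step failure.

At a stencil failure,
$$\varphi_r(y_k)\le\varphi_r(y_0)+3Ks\le\varphi_r(x)+s+3Ks\le\varphi_r(x)+4\gamma.$$
Then (9) gives $\varphi_r(z(y_k,\bar w))\le\varphi_r(x)-8\gamma$. At the start of the call, $x$ minimizes $\varphi_r$ over $E$, and $E$ contains $S(c,e)$. Hence $z(y_k,\bar w)\notin S(c,e)$, that is, $\bar w\notin V_b$. ∎

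It remains to count the calls.

**Lemma 4** *Let $m<n$. Each set $V(c,p,e)$ is the subject of $O(N\log q)$ calls of screenStep.*

**Proof.** We count the four outcomes separately, recalling that $V$ never grows.

*Long-step failures.* Each occurs when $|V|<2N$ and removes a candidate. There are fewer than $2N$ of them.

*Short-step failures.* The level $j$ chosen in a call satisfies $|\pi_j(V)|\le2\cdot3^{n-1}N$. Indeed, if $j=J$, then $|\pi_j(V)|\le3^{n-1}$. If $j<J$, then $|\pi_{j+1}(V)|<2N$, and the map $a\mapsto[a/2]$ from $\pi_j(V)$ to $\pi_{j+1}(V)$ is at most $3^{n-1}$-to-one. A short-step failure at level $j$ removes an element of $\pi_j(V)$. Summing over the levels, there are at most $2\cdot3^{n-1}N(J+1)$ such failures.

*Stencil failures.* By Lemma 1, each multiplies $|V|$ by at most $1-1/(2N)$. There are at most $1+2N(n-1)\ln(2q+1)$ of them.

*Successes.* Consider the nonnegative, nonincreasing quantity
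$$\Delta=\min_{E\cap B_c}\hat\varphi_{c,p}-\min_{B_c}\hat\varphi_{c,p}.$$
The box $B_c$ has its vertices in $h\mathbb Z^n$, so each of its points is within $h/g\le N\gamma$ of $G\cap B_c$. Thus $\Delta\le N\gamma$ initially.

At a success, the point $z=z(y_0,w)\in B_c$ satisfies
$$\varphi_r(z)\le\varphi_r(x)+s-12\gamma\le\varphi_r(y)-11\gamma$$
for every $y$ that was in $E$ before the call. By (7), $\Delta$ decreases by at least $10\gamma$. So there are at most $N$ successes. ∎

We can now prove the upper bound.

**Theorem 1** *Let $n\ge3$, $m\ge1$, $0<\delta\le1/3$ and $0<\varepsilon\le1/2$.*

(i) *If $m<n$, Algorithm 1 is a front refinement method and uses*
$$O\big(\delta^{-n}\varepsilon^{-(n+m-2)/2}\log^{n+1}(1/\varepsilon)\big)$$
*evaluations.*

(ii) *If $m\ge n$, then $\operatorname{Comp}(\delta,\varepsilon)=O(\delta^{-n}\varepsilon^{-(n-1)})$.*

**Proof.** *Point (i).* By Lemma 4 the algorithm terminates. For every $x\in E$ there is then $y\in L$ with $F(y)\leqq F(x)$. This gives (3). It also shows that a minimizer $x$ of any $\varphi_r$ over $L$ minimizes $\varphi_r$ over $E$.

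By the stopping test, $V(c(x),p(r,c(x)),e)$ is empty for every $e$. By Lemma 3, $c(x)$ is $(\delta/2,\varepsilon)$-stationary for $\varphi_r$. By (4), $x$ is $(\delta,\varepsilon)$-stationary for $\varphi_r$. Hence $L$ is a $(\delta,\varepsilon)$-stationary front.

To count the evaluations, note that $|\mathcal C|=O(\delta^{-n})$ and $K=O(\log q)$.

- By Proposition 2, the sets $S(c,e)$ together have $O(\delta^{-n}q^{n-1}N^{-1}\log^{n+1}q)$ points.
- The grid has $O(\delta^{-n}(1+(q/N)^n))$ points. Since $N\ge q^{1/2}$ and $n\ge3$, we have $N^{n-1}\ge q$, and so $(q/N)^n\le q^{n-1}/N$.
- There are $O(\delta^{-n}(qK)^{m-1})$ sets $V(c,p,e)$. By Lemmas 1 and 4, all calls together use $O(\delta^{-n}q^{m-1}N\log^{m+1}q)$ evaluations.

By the choice of $N$, both $q^{n-1}/N$ and $q^{m-1}N$ have order $q^{(n+m-2)/2}$. Since $q<32/\varepsilon$, the bound follows.

*Point (ii).* Here it suffices to sample separating hyperplanes completely, a device that goes back at least to Vavasis [20]. Evaluate $F$ on all the screens, which have $O(\delta^{-n}q^{n-1})$ points because $K=1$. Let $E$ consist of these points and $L_0$, and return the non-dominated points of $E$.

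Suppose that a minimizer $x$ of $\varphi_r$ over $E$ is not $(\delta,\varepsilon)$-stationary for $\varphi_r$. By (4), Lemma 2 applies at $c(x)$ with $\bar r=r$. Taking $y=s[x/s]$ in (9), we find a screen point with value at most $\varphi_r(x)+s-12\gamma<\varphi_r(x)$. This is a contradiction. ∎

## 6 A matching lower bound

We use the resisting-oracle approach of the single-objective lower bounds [7, 8, 11, 13]. After the method has stopped, the function is changed, consistently with all the answers given, so that it has a hidden descent direction. We claim no novelty for this approach or for the case $m=1$.

The additional difficulty for $m\ge2$ is that one evaluation gives information on all preferences. We therefore give different preferences thin valleys that *diverge* from one another. Outside its own valley, a scalarization then decreases along a whole family of directions of that valley. Only evaluations inside the valley can rule these directions out.

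**Theorem 2** *Let $n\ge3$, $0<\delta\le1/3$ and $0<\varepsilon\le(120n)^{-2}$. There is $C_1>0$, depending only on $n$, such that*
$$\operatorname{Comp}(\delta,\varepsilon)\ge\begin{cases}C_1\,\delta^{-n}\varepsilon^{-\nu}&\text{if }m\ge2,\\ C_1\,\varepsilon^{-(n-1)/2}&\text{if }m=1.\end{cases}$$

**Proof.** Assume first $m\ge2$, and set
$$k=\min\{m,n\}-1,\qquad d=n-1-k,\qquad\kappa=8n\varepsilon,\qquad\eta=108\,n\kappa.$$
Then $\eta\le1/16$ and $k+d/2=\nu$. Define the linear map $P:\mathbb R^k\to\mathbb R^m$ by
$$(Pu)_i=u_i\quad(i\le k),\qquad(Pu)_i=-\sum_{j=1}^ku_j\quad(i>k).$$
The first $k+1$ components of $Pu$ sum to zero. Hence
$$\psi(u):=\max_i\,(Pu)_i\ge\|u\|/n.\tag{11}$$

*The instance.* Place in $\mathcal F$ at least $(6\delta)^{-n}$ axis-parallel cubes of side $6\delta$ with disjoint interiors, and call them blocks. In a block with midpoint $\bar x$, use the coordinates
$$\xi=(x-\bar x)/\delta=(a,b,t)\in[-3,3]^k\times[-3,3]^d\times[-3,3].$$

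To each block assign at least $(32\eta)^{-k}$ vectors $\rho\in[-1/8,1/8]^k$ at mutual distance at least $4\eta$. By using different translates of $4\eta\mathbb Z^k$, we arrange that no vector is assigned to two blocks. Let $x_\rho$ be the point of the block with coordinates $(4\rho,0,0)$, and let $L_0$ consist of all the points $x_\rho$.

Put $\omega(\xi)=\min\{1,3-\|\xi\|\}$. Define $F^0$ on each block by
$$8n\,F^0(x)=\kappa\operatorname{dist}(x,L_0)\,\mathbf 1+\delta\,\omega(\xi)\,P\Big(\frac a{4+t}\Big),\tag{12}$$
and outside the blocks by the first term alone. Each function $\omega(\xi)a_j/(4+t)$ is 7-Lipschitz in $\xi$ and vanishes on the boundary of the block. So the components of $8nF^0$ are $(7n+1)$-Lipschitz, and $F^0$ is admissible.

Run any deterministic front refinement method on $F^0$ and $L_0$. Let $E$ be the union of $L_0$ and the evaluated points, and let $L$ be the output.

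By (12), the sum $f^0_1+\dots+f^0_{k+1}$ is zero on $L_0$ and positive elsewhere. Moreover, the values $8nF^0(x_\rho)=\delta P\rho$ differ from one another in their first $k$ components. Hence $F^0(y)\leqq F^0(x_\rho)$ holds only for $y=x_\rho$. By (3), $x_\rho\in L$. It is the unique minimizer over $L$ of $\varphi_r$ for $r=F^0(x_\rho)$.

The valley of $\rho$ is the subset of its block given by
$$U_\rho=\{\xi:\ \|\xi\|<3,\ \ \|a-(4+t)\rho\|<2\eta\}.$$
It contains $x_\rho$. In $U_\rho$ we have $\|a/(4+t)-\rho\|<2\eta$, so the valleys are pairwise disjoint. We claim that
$$\text{every valley contains at least }\eta^{-d/2}\text{ points of }E\setminus L_0.\tag{13}$$
This gives at least $(6\delta)^{-n}(32\eta)^{-k}\eta^{-d/2}$ evaluations, as required. Suppose, by contradiction, that (13) fails for some $\rho$.

*The hidden direction.* The set $E\cap U_\rho$ consists of $x_\rho$ and $\ell<\eta^{-d/2}$ other points. It therefore has $\ell(\ell+1)/2\le\ell^2<\eta^{-d}$ pairs. We seek $\beta\in[-1,1]^d$ such that
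$$\|(b-b')-(t-t')\beta\|\ge\eta|t-t'|\tag{14}$$
for each pair $(a,b,t)$, $(a',b',t')$ of these points.

If $d=0$, there are no pairs. If $d\ge1$, each pair excludes at most a cube of side $2\eta$, which is at most a fraction $\eta^d$ of the volume of $[-1,1]^d$. So $\beta$ exists in both cases. Put
$$v=(\rho,\beta,1),\qquad u(\xi)=a-(4+t)\rho,\qquad\Pi(\xi)=(u(\xi),\,b-t\beta).$$
Then $\|v\|=1$. The maps $u$ and $\Pi$ are 2-Lipschitz and constant along $v$.

By (14), the assignment $\Pi(\xi)\mapsto t$, for $\xi\in E\cap U_\rho$, is well defined and $(1/\eta)$-Lipschitz. A real-valued Lipschitz function extends to the whole space with the same constant. Extending and then clipping, we obtain a $(1/\eta)$-Lipschitz function $\tau:\mathbb R^{n-1}\to[-3,3]$ with $\tau(\Pi(\xi))=t$ on $E\cap U_\rho$.

*The modified instance.* Let $\chi(\xi)=\min\{1,\max\{0,2-\|u(\xi)\|/\eta\}\}$. On the block of $\rho$ define
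$$D(x)=3\kappa\delta\,\omega(\xi)\,\chi(\xi)\,\big(t-\tau(\Pi(\xi))\big),$$
and set $D=0$ elsewhere. The function $D$ vanishes on $E$, because the last factor is zero on $E\cap U_\rho$ and $\omega\chi$ is zero on the block outside $U_\rho$.

Since $|t-\tau|\le6$, the Lipschitz constant of $D$ is at most
$$3\kappa\Big(6+\frac{12}\eta+1+\frac2\eta\Big)\le\frac{63\kappa}\eta<1.$$
As $7n+2\le8n$, the function $F^1=F^0-D\,\mathbf 1/(8n)$ is admissible. It agrees with $F^0$ on $E$, so the method returns the same list for $F^1$.

Let $\varphi_r$ now refer to $F^1$, with $r=F^1(x_\rho)=F^0(x_\rho)$. The point $x_\rho$ still minimizes $\varphi_r$ over $L$. In the region $\|\xi\|\le2$ we have $\omega=1$, and so
$$8n\,\varphi_r(x)=\kappa\operatorname{dist}(x,L_0)+\delta\,\frac{\psi(u(\xi))}{4+t}-3\kappa\delta\,\chi(\xi)\big(t-\tau(\Pi(\xi))\big).$$
When $x$ moves along $v$, the quantities $u$, $\chi$ and $\Pi$ stay constant, and $t$ increases at rate $1/\delta$. By (11) and $4+t\le6$, every difference quotient of $8n\varphi_r$ along $v$ in this region is at most
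$$\kappa-\frac{\|u(\xi)\|}{36n}-3\kappa\chi(\xi).$$
If $\|u(\xi)\|\le\eta$, then $\chi(\xi)=1$. Otherwise $\|u(\xi)\|/(36n)\ge3\kappa$. In both cases the quotient is at most $-2\kappa$.

The $\delta$-ball around $x_\rho$ lies in the region $\|\xi\|\le3/2$, and $T_\delta(x_\rho)=\mathbb R^n$. Hence
$$\theta_\delta(\varphi_r,x_\rho)\le-\frac{2\kappa}{8n}=-2\varepsilon.$$
So $L$ is not a $(\delta,\varepsilon)$-stationary front for $F^1$. This contradiction proves (13).

*The case $m=1$.* Take $k=0$ and $d=n-1$. Use a single block, and let $L_0$ consist of its midpoint. The terms involving $P$, $\psi$ and $u$ disappear, $\chi=1$, and the only valley is the interior of the block. The same argument gives (13), that is, at least $\eta^{-(n-1)/2}$ evaluations. ∎

Theorems 1 and 2 together prove (2). For $m\ge n$, the two bounds match without logarithmic factors.

## 7 Concluding remarks

For fixed $n\ge3$ and $m\ge2$, we have determined the deterministic evaluation complexity of front refinement in both accuracy parameters, up to a power of $\log(1/\varepsilon)$. The result confirms the expectation in [4] that a stencil can judge directions in the Lipschitz case. For $m<n$, the saving over complete sampling of the screens is a factor $\varepsilon^{-(n-m)/2}$, up to logarithms, and no deterministic method saves more.

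Algorithm 1 is designed to settle a complexity question. Its bookkeeping is heavy, and we make no claim about its practical efficiency.

For $m\ge2$, the lower bound uses an initial list with about $\delta^{-n}\varepsilon^{-(\min\{m,n\}-1)}$ points, whose values are supplied free of charge. The upper bound holds for every initial list, but we do not know whether it is sharp for a single starting point when $m\ge2$. For $m=1$, we have determined the exponent of $\varepsilon$ but not that of $\delta$.

## 8 Appendix: technical results

**Proof of Proposition 1.** (i) Passing to a subsequence, assume $x_k\to\bar x$. Fix $y\in\mathcal F$ and let $v=y-\bar x$, so that $\|v\|\le2$. For large $k$, every bound within distance $\delta_k$ of $x_k$ is active at $\bar x$. Hence $v\in T_{\delta_k}(x_k)$.

Since $x_k$ is non-dominated in $L_k$, it minimizes $\varphi_{F(x_k)}$ over $L_k$. So there is $z_k$ with $\|z_k-x_k\|\le\delta_k$ and
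$$\max_if_i^\circ(z_k;v)\ge\varphi^\circ_{F(x_k)}(z_k;v)\ge-2\varepsilon_k.$$
Upper semicontinuity gives the assertion.

(ii) Let $\varphi=\varphi_{F(y)}$, and let $x$ minimize $\varphi$ over $L$. Obtain $y'$ from $y$ by replacing $y_j$ with $x_j$ whenever $y_j-x_j$ violates a sign constraint of $T_\delta(x)$. Then $y'-x\in T_\delta(x)$, $\|y'-x\|\le2$ and $\|y'-y\|\le\delta$.

For convex $\varphi$, the function $\varphi^\circ(z;\cdot)$ is the support function of the subdifferential at $z$. By stationarity, there are thus $z$ with $\|z-x\|\le\delta$ and a subgradient $\zeta$ at $z$ with $\zeta^\top(y'-x)\ge-2\varepsilon$. Since $\|\zeta\|_1\le1$ and $\varphi(y)=0$,
$$\delta\ge\varphi(y')\ge\varphi(z)+\zeta^\top(y'-x)+\zeta^\top(x-z)\ge\varphi(x)-2\varepsilon-2\delta.$$
Hence $\varphi(x)\le2\varepsilon+3\delta$, which is the assertion. ∎

**Proof of Proposition 2.** We use the standard greedy covering argument [18]. A Hilbert cube contained in $Z(c,e)$ is determined by the points $z,z+u_1,\dots,z+u_K$ of $Z(c,e)$. So there are at most $M^{K+1}$ such cubes.

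In any family of these cubes with at least $N$ points each, some point of $Z(c,e)$ lies in at least a fraction $N/M$ of the members. Select such a point, discard the cubes that contain it, and repeat. After $i$ selections, at most $M^{K+1}\exp(-iN/M)$ cubes remain. This number is less than one as soon as $i>(K+1)(M/N)\ln M$. ∎

**Proof of Proposition 3.** The argument is a version of cube doubling [2]. Fix $a_0\in A$ and let $Q_0=\{0\}$. Suppose that $Q_l$ has been constructed and $|Q_l|<N$. Each pair $(u,u')\in Q_l\times Q_l$ satisfies $u+a_0=u'+a$ for at most one $a$. Therefore
$$\sum_{a\in A}\big|(Q_l+a_0)\cap(Q_l+a)\big|\le|Q_l|^2.$$
Since $|A|\ge2N$, some $a_{l+1}\in A$ gives an intersection with at most $|Q_l|/2$ points. The set $Q_{l+1}=Q_l+\{a_0,a_{l+1}\}$ then satisfies
$$\tfrac32|Q_l|\le|Q_{l+1}|\le2|Q_l|.$$

Stop at the first $k$ with $|Q_k|\ge N$. Then $k\le K$ and $|Q_k|\le2N$. Finally, $Q_k$ is the Hilbert cube with $z=ka_0$, $u_l=a_l-a_0$ for $l\le k$, and $u_l=0$ for $l>k$. ∎
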